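\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\qd}{\hfill$\blacksquare$}
\newcommand{\HRule}{\rule{\linewidth}{0.4mm}}

\begin{document}
\title{The Optimal Rate of Variance-Reduced Learning by Networked Agents under Arbitrary Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networked agents seldom sample their data uniformly. Local data sets differ in size, samples are tied together in batches, and agents drop out, often in groups. This work determines how fast a network can learn under any such pattern that is drawn independently from round to round. For every graph, every placement of $N$ samples, and every law of the set of samples available in a round, minimizing a smooth strongly convex empirical risk takes $[H+D+(\Gamma+\sigma)\sqrt\kappa]\ln(1/\epsilon)$ rounds, up to powers of $\ln N$, in the linear-span model. Here $\kappa$ is the condition number, $H$ the longest mean wait for a sample, $D$ the diameter, and $\sigma$ the root-mean-square radius of the data. The constant $\Gamma$ involves no optimization: it measures how accurately the average of $N$ numbers can be estimated under the same sampling law. The upper bound comes from an accelerated method with nested snapshots. The lower bound turns any hard averaging problem into a hard quadratic risk on a tensor algebra. Applications give the optimal rates for unbalanced data, for fixed and fresh mini-batches, and for learning along a random walk on a torus.
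\end{abstract}
\begin{IEEEkeywords}
decentralized learning, variance reduction, arbitrary sampling, unbalanced data, lower bounds, mean estimation
\end{IEEEkeywords}

\section{Introduction and Motivation}
This work studies empirical risk minimization by agents that store different samples and exchange messages over a graph. The diffusion-AVRG method of Yuan, Ying, Liu and Sayed \cite{source} solves this problem at a linear rate with a few gradients per round. Two features of that method make its access to the data far from uniform. No agent waits for another to finish an epoch, so samples at small agents are revisited more often than samples at large ones. Moreover, the mini-batches are formed once, so certain samples always appear together. The experiments in \cite{source} examine how imbalance, batch size and topology affect the running time.

Deployed networks add further structure. Agents may be busy or offline, and those in one region may be unavailable at the same moments. Each such pattern calls for its own analysis, and an upper bound alone cannot tell whether a slowdown is caused by the pattern or by the algorithm. We therefore ask for the best rate that a given pattern allows. The answer is governed by a much simpler task, namely, estimating an average.

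\subsection{Problem Formulation}
Agent $k\in\{1,\dots,K\}$ stores $N_k\ge1$ samples. Let $N=\sum_kN_k\ge2$ and $q_k=N_k/N$, and write $Q_n$ for the loss of sample $n$. The agents seek
\begin{equation}
w^\star=\arg\min_w J(w),\qquad J(w)=\frac1N\sum_{n=1}^NQ_n(w).
\end{equation}
Our results are dimension-free, so $w$ ranges over an arbitrary Hilbert space.

\begin{assumption}\label{a:loss}
Every $Q_n$ is convex with a $\delta$-Lipschitz gradient, $J$ is $\nu$-strongly convex, and $\kappa=\delta/\nu\ge2$.\qd
\end{assumption}

The graph is connected and undirected, and its links have nonnegative integer delays. Let $d(k,l)$ be the shortest-path delay and $D=\max_{k,l}d(k,l)$. The distance between two samples is the distance between their agents. The case $D=0$ describes a single learner. In round $t$, only the samples in a random set $S_t$ are available. We call $(S_t)_{t\ge1}$ the \emph{schedule}.

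\begin{assumption}\label{a:iid}
The sets $S_t$ are independent and identically distributed, and $p_n=\PP(n\in S_t)>0$ for all $n$. We put $H=\max_n1/p_n$.\qd
\end{assumption}

The dependence between samples, or between agents, within a round is unrestricted.

We use the linear-span model that is customary for such problems \cite{AS15,scaman,hendrikx}. Each agent starts from the zero vector and may form linear combinations of the vectors it holds. In round $t$ it may evaluate $\nabla Q_n$, for each of its own samples $n\in S_t$, at any points that it held when the round began. A vector held by $k$ at the end of round $t$ can be held by $l$ at the end of round $t+d(k,l)$. Memory and messages are unlimited. Algorithms may be randomized and may depend on $\nu$, $\delta$, the network and the law of the schedule.

Let $T(\epsilon)$ be the least number of rounds in which some algorithm achieves the following on every problem satisfying Assumption \ref{a:loss}: with probability at least $1/2$, all agents output points $w_k$ with $\|w_k-w^\star\|^2\le\epsilon\|w^\star\|^2$.

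\subsection{Related Work}
For a single learner with uniform sampling, accelerated versions \cite{katyusha,loopless} of SVRG \cite{svrg} need $O((N+\sqrt{N\kappa})\ln(1/\epsilon))$ gradients, which is essentially optimal \cite{lanzhou,WS16}. Upper bounds for arbitrary sampling are given in \cite{qian} in terms of the variance of a one-round gradient estimate. Section \ref{s:batch} shows that bounds of this type can be loose by a power of $N$. Gradient sliding \cite{sliding} handles terms that are evaluated at different deterministic rates.

Over networks, lower bounds and matching methods are known in terms of the diameter or the spectral gap \cite{AS15,scaman,hendrikx,LLF}, with full gradients or with sampling under the algorithm's control. Recent optimality results concern stochastic gradient oracles \cite{kluger} and bandwidth limits \cite{tyurin}. For samples visited by a Markov chain, \cite{even} gives bounds in terms of mixing and hitting times. Variance reduction under reshuffling, without full gradients, has been developed further in \cite{medyakov}. We know of no earlier bounds that match for every sampling law.

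Several of our tools are borrowed. The momentum toward a snapshot comes from \cite{katyusha}, random snapshot renewal from \cite{loopless}, and nested snapshots from \cite{snvrg}. Randomized multilevel debiasing is due to \cite{RG15}; it was used for Markov data in \cite{DL22} and for quantum mean estimation in \cite{SZ23}. The lower bound extends the chain quadratics of \cite{AS15,scaman} to the full Fock space used in free probability \cite{VDN}. Lemma \ref{l:radius} uses ball growing \cite{awerbuch}.

\subsection{Contribution}
The contribution has three parts. First, we identify one constant $\Gamma$ of the sampling law which, together with $H$ and the geometry of the network, determines $T(\epsilon)$ up to logarithms (Theorem \ref{t:main}).

Second, we prove a reduction in each direction. Any family of averaging routines, even biased ones, yields an accelerated learning method (Theorem \ref{t:up}). Any obstruction to averaging yields a hard learning problem (Theorem \ref{t:low} and Lemma \ref{l:witness}). Theorems \ref{t:up} and \ref{t:low} do not require Assumption \ref{a:iid}.

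Third, we evaluate the answer for unbalanced and unreliable agents, for fixed and fresh mini-batches, and for random walks on tori. For reshuffled orders, including those of \cite{source}, we prove lower bounds but do not claim matching upper bounds.

\textbf{Notation} A bar denotes an average over samples, as in $\bar\phi=\frac1N\sum_n\phi_n$, and $\|\phi\|_N^2=\frac1N\sum_n\|\phi_n\|^2$. The entrywise product of matrices is written $\circ$. We let $V_\tau=S_1\cup\dots\cup S_\tau$, and $\cF_t$ is the $\sigma$-field generated by $S_1,\dots,S_t$. The relation $\asymp$ hides constants, and $\widetilde\Theta$ also hides powers of $\ln N$.

\section{Two Key Quantities}
\subsection{The Averaging Constant}
Attach an unknown number $\phi_n$ to each sample. After $\tau$ rounds, the numbers indexed by $V_\tau$ have been seen. The minimax error of a linear estimate of $\bar\phi$ is
\begin{equation}\label{e:v}
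v(\tau)=\min_{c}\max_{\|\phi\|_N\le1}\E\Big(\frac1N\sum_{n\in V_\tau}c_n\phi_n-\bar\phi\Big)^2,
\end{equation}
where the real weights $c_n$ may depend on $S_1,\dots,S_\tau$. The same weights average vectors with mean-square error at most $v(\tau)\|\phi\|_N^2$, as is seen coordinate by coordinate. We define the \emph{averaging constant}
\begin{equation}\label{e:gamma}
\Gamma=\max_{\tau=0,1,2,\dots}(\tau+1)\sqrt{v(\tau)}.
\end{equation}
We have $v(0)=1$, and the choice $c_n=1$ gives $v(\tau)\le e^{-\tau/H}$. Hence the maximum exists and $\Gamma\ge1$.

The following bounds often determine $\Gamma$. Put $p_A=\PP(S_1\cap A\ne\emptyset)$ and
\[
C_{nm}=\frac{\PP(n,m\in S_1)}{p_np_m}-1 .
\]
\begin{lemma}[\sc Explicit Bounds]\label{l:explicit}
Under Assumption \ref{a:iid},
\begin{equation}\label{e:explicit}
\max_{A\ne\emptyset}\frac{\sqrt{|A|/N}}{3p_A}\le\Gamma\le2+4\sqrt{\frac{\lambda_{\max}(C\circ C)}N}.
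\end{equation}
In particular, $H\le3\Gamma\sqrt N$.
\end{lemma}
\textbf{Proof.} See Appendix \ref{p:explicit}.\qd

For one uniform sample per round, both sides have order $\sqrt N$. In general, however, waiting times do not determine $\Gamma$. Appendix \ref{p:explicit} gives a law for which the left side of \eqref{e:explicit} is $O(1)$ while $\Gamma=\Omega(N^{1/24})$.

\subsection{The Data Radius}
The network enters through $D$ and the radius
\begin{equation}\label{e:sigma}
\sigma=\min_{o}\Big(\sum_{k=1}^Kq_k\,d(o,k)^2\Big)^{1/2},
\end{equation}
where $o$ ranges over the agents. Note that $\sigma\le D\le2\sigma\sqrt N$. We can now state the main result.

\begin{theorem}[\sc Optimal Rate]\label{t:main}
There are universal constants $c_0,c_1,c_2>0$ such that, under Assumptions \ref{a:loss} and \ref{a:iid} and for all $\epsilon\le(\kappa N)^{-c_0}$,
\begin{align}
\frac{T(\epsilon)}{\ln(1/\epsilon)}&\ge c_1\Big[\Gamma\sqrt\kappa+\frac{\sigma\sqrt\kappa+H+D}{\ln N}\Big],\label{e:mainlow}\\
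\frac{T(\epsilon)}{\ln(1/\epsilon)}&\le c_2\big[(\Gamma+\sigma)\sqrt\kappa\,\ln^{3/2}\!N+(H+D)\ln^2\!N\big].\label{e:mainup}
\end{align}
The lower bound holds even for quadratic losses that are all $\nu$-strongly convex.\qd
\end{theorem}

The next two sections present the two reductions. Appendix \ref{p:main} combines them to prove the theorem.

\section{From Averaging to Learning}
Let one agent $o$ hold the iterates. Given points $x$ and $\theta$, it may request the average of
\begin{equation}
\phi_n=\nabla Q_n(x)-\nabla Q_n(\theta).
\end{equation}
We require only the following of the network and the schedule.

\begin{assumption}\label{a:avg}
There are numbers $t_a,t_e\ge1$ such that, conditionally on everything that precedes a request:
(i) for each integer $j\ge0$, a routine $\mathsf A_j(x,\theta)$ delivers to $o$, within $2^jt_a$ rounds, an estimate of $\bar\phi$ with mean-square error at most $4^{-j}\|\phi\|_N^2$;
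(ii) the exact gradient $\nabla J(x)$ can be delivered to $o$ in at most $t_e$ rounds on average.\qd
\end{assumption}

Put $L=\max\{1,\lceil\log_2(t_e/t_a)\rceil\}$ and
\begin{equation}\label{e:par}
\mu=\frac1{3840\,\delta},\qquad
\alpha=\min\Big\{2^{-L-2},\sqrt{\frac{\mu\nu}{L+1}}\Big\}.
\end{equation}
Let $\beta_j=2^{-j}-\alpha$ for $0\le j\le L$, and $\beta_z=(L+1)\alpha(1-\alpha)$. Let $\pi_j=2^{-j-1}$ for $j<L$ and $\pi_L=2^{-L}$. A level $\ell$ drawn from $\pi$ satisfies $\PP(\ell\ge j)=2^{-j}$.

Algorithm 1 keeps snapshots $\theta_1,\dots,\theta_L$ and estimates $g_j$ of $\nabla J(\theta_j)$. A deeper snapshot is renewed less often and has a more accurate gradient. The estimate $g_L$ is always exact.

\begin{table}[t]
\small\noindent\HRule\\
\textbf{Algorithm 1 (nested snapshots at agent $o$)}\\[-2mm]\HRule\\
\textbf{Initialize} $z=\theta_0=\dots=\theta_L=0$ and $g_1=\dots=g_L=\nabla J(0)$.\\
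\textbf{Repeat:} draw a fresh level $\ell\sim\pi$ and form
\begin{equation}\label{e:x}
x=\frac{\beta_zz+\sum_{j=0}^L\beta_j\theta_j}{\beta_z+\sum_{j=0}^L\beta_j}.
\end{equation}
For $j=0,\dots,\ell$ in turn, obtain
\begin{equation}\label{e:Y}
Y_j=\begin{cases}g_{j+1}+\mathsf A_j(x,\theta_{j+1}),&j<L,\\ \nabla J(x),&j=L.\end{cases}
\end{equation}
Put $\widehat g=Y_0$ if $\ell=0$, and $\widehat g=Y_0+(Y_\ell-Y_{\ell-1})/\pi_\ell$ otherwise. Update
\begin{align}
z&\leftarrow(1-\alpha)z+\alpha x-(\alpha/\nu)\,\widehat g,\\
\theta_0&\leftarrow x-\mu\,\widehat g,\\
(\theta_j,g_j)&\leftarrow(x,Y_j),\qquad1\le j\le\ell.
\end{align}
\textbf{End}\\[-2mm]\HRule
\end{table}

\begin{theorem}[\sc Linear Convergence]\label{t:up}
Under Assumptions \ref{a:loss} and \ref{a:avg}, the iterate after $i$ steps of Algorithm 1 satisfies
\begin{equation}\label{e:rate}
\E\|z_i-w^\star\|^2\le(\kappa+1)(1-\alpha)^i\|w^\star\|^2,
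\end{equation}
and a step takes at most $(L+1)t_a$ rounds on average. Consequently, for $\epsilon\le1$,
\begin{equation}\label{e:time}
T(\epsilon)\le D+O\big((L^{3/2}t_a\sqrt\kappa+Lt_e)\ln(\kappa/\epsilon)\big).
\end{equation}
\end{theorem}

\noindent\textbf{Sketch of the Proof.} The differences $Y_j-Y_{j-1}$ telescope, so $\widehat g$ is unbiased although the routines need not be. Level $j$ is used with probability $2^{-j}$ and has mean-square error of order $4^{-j}$. Its contribution to the variance is therefore of order $2^{-j}$, which the momentum toward $\theta_{j+1}$ can absorb. The full proof is in Appendix \ref{p:up}.\qd

\section{From Hard Averages to Hard Risks}
A \emph{witness of size $R$} consists of a unit vector $e$ and vectors $f_n$ with $\|f_n\|\le1$ in a Euclidean space $\cX$, together with scalars $\gamma_n$, such that
\begin{equation}\label{e:wit}
e=\frac1N\sum_n\gamma_nf_n,\quad\|\gamma\|_N\le R,\quad\max_n|\gamma_n|\le R^2.
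\end{equation}
Let $\cX_{s,t}=\spn\{f_n:n\in S_{s+1}\cup\dots\cup S_t\}$. For an integer $\tau\ge0$, the witness is \emph{$\tau$-hard} if
\begin{equation}\label{e:hard}
\E\big[\dist^2(e,\cX_{s,s+\tau})\,\big|\,\cF_s\big]\ge\tfrac14\quad\text{for all }s\ge0.
\end{equation}
Thus $e$ is an average of the $f_n$ with moderate coefficients, yet $\tau$ rounds do not suffice to approximate it.

\begin{theorem}[\sc Lower Bound]\label{t:low}
Consider any schedule. Suppose that either (a) there is a $\tau$-hard witness of size $R$, or (b) there are two sets of $N/R^2$ samples each at distance at least $\tau$. Then
\begin{equation}\label{e:low}
T(\epsilon)\ge\frac{\tau+1}6\Bigg(\frac{\ln(1/(2\epsilon))}{4\ln\big(1+3R/\sqrt{\kappa-1}\big)}-17\Bigg),
\end{equation}
even for $\nu$-strongly convex quadratic losses.
\end{theorem}

\noindent\textbf{Sketch of the Proof.} We build losses on $\bigoplus_{j\ge0}\cX^{\otimes j}$ whose average is minimized at $(r^je^{\otimes j})_{j\ge0}$, where $\ln(1/r)=O(R/\sqrt\kappa)$. The gradient of $Q_n$ can lengthen a tensor only by the factor $f_n$. An algorithm must therefore solve the averaging problem again for every factor of $e^{\otimes j}$. The full proof is in Appendix \ref{p:low}.\qd

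The link with $\Gamma$ is that a suitable witness always exists.

\begin{lemma}[\sc Existence of a Witness]\label{l:witness}
Under Assumption \ref{a:iid}, there is an integer $\tau\le H\ln(2N)$ that admits a $\tau$-hard witness of size $6(\tau+1)/\Gamma$.
\end{lemma}
\textbf{Proof.} See Appendix \ref{p:witness}.\qd

\section{Unbalanced Data and Mini-Batches}\label{s:batch}
Throughout this section and the next, $\epsilon\le(\kappa N)^{-c_0}$. Suppose that agents act independently, that agent $k$ is active in a round with probability $a_k$, and that it then draws $B_k$ samples. With \emph{fresh} batches it draws a uniform $B_k$-subset of its data. With \emph{fixed} batches it draws a uniform block of a prescribed partition into blocks of size $B_k$.

\begin{corollary}[\sc Unbalanced Agents]
For these two laws,
\begin{align}
\Gamma_{\rm fresh}&\asymp1+\max_k\frac1{a_k\sqrt N}\Big(\frac{N_k}{B_k}+\sqrt{N_k}\Big),\\
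\Gamma_{\rm fixed}&\asymp1+\max_k\frac{N_k}{a_k\sqrt{B_kN}}.
\end{align}
\end{corollary}
\textbf{Proof.} For the lower bounds, let $A$ in \eqref{e:explicit} be one sample or all samples of an agent (fresh), or one block (fixed). For the upper bounds, note that $C$ is block diagonal over the agents. With fresh batches, $|C_{nn}|\le N_k/(a_kB_k)$ and $|C_{nm}|\le1/a_k$ for $m\ne n$. With fixed batches, $|C_{nm}|\le N_k/(a_kB_k)$ inside a batch and $C_{nm}=-1$ across batches of one agent. Now bound $\lambda_{\max}(C\circ C)$ by the largest row sum.\qd

Hence a prescribed partition gains only $\sqrt{B_k}$ from the batch size in the worst case, whereas fresh batches gain $B_k$ until $B_k\approx\sqrt{N_k}$. Also, an agent that uses all its data needs to be active in only a fraction $\sqrt{q_k}$ of the rounds to keep $\Gamma=O(1)$.

It is instructive to compare with a single snapshot. The one-round estimate with weights $1/p_n$ has variance at most $\lambda_{\max}(C)\|\phi\|_N^2/N$, and a full gradient costs about $H$ rounds. Bounds of the type in \cite{qian} then multiply $\sqrt\kappa$ by $1+\sqrt{H\lambda_{\max}(C)/N}$, up to logarithms. Schur's inequality gives $\lambda_{\max}(C\circ C)\le H\lambda_{\max}(C)$, so $\Gamma$ never has larger order. It can be much smaller. Let one sample be available with probability $N^{-1/2}$ and, independently, all the others together with probability $1/2$. The single-snapshot factor has order $N^{1/4}$, while $\Gamma=O(1)$.

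\section{Dependent Schedules}
Take $m$ disjoint groups of $b$ samples each, and orthonormal vectors $e_1,\dots,e_m$. Put $f_n=e_i$ and $\gamma_n=N/(b\sqrt m)$ on group $i$, with both zero elsewhere, and let $e=\sum_ie_i/\sqrt m$. This \emph{group witness} has size $\sqrt{N/b}$. Its squared distance in \eqref{e:hard} is the fraction of groups that the window misses.

\subsection{Reshuffled Orders}
Let agent $k$ process one of its $m=N_k/B_k$ fixed batches per round, in any order. This covers the reshuffled mini-batch scheme of \cite{source}. The batches form a $\lfloor m/2\rfloor$-hard group witness, so
\[
T(\epsilon)=\Omega\big(N_k\sqrt{\kappa/(B_kN)}\,\ln(1/\epsilon)\big).
\]
Reshuffling therefore does not remove the cost of a fixed partition.

Next let a single learner visit one sample per round, with $N$ divisible by $16$. Suppose that in every epoch sample $n$ stays within $N/16$ places of position $n$. Split the indices into eight consecutive groups of equal size. Any $N/8$ consecutive rounds meet at most three groups, so $T(\epsilon)=\Omega(N\sqrt\kappa\ln(1/\epsilon))$. Under such local shuffling, no method improves on the order of accelerated full-gradient descent.

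\subsection{Learning along a Random Walk}
Let the learner's state travel along a lazy simple random walk on the torus $\mathbb Z_m^h$. Each of the $N=m^h$ nodes stores one sample, and $S_t$ is the current node. This is a single learner with a Markov schedule.

\begin{corollary}[\sc Random Walk]\label{c:torus}
For fixed $h\ge3$ and $m$ divisible by $8$,
\begin{equation}
T(\epsilon)=\widetilde\Theta\Big(\big[N+(N^{2/h}+N^{1/2})\sqrt\kappa\big]\ln(1/\epsilon)\Big).
\end{equation}
\end{corollary}
\textbf{Proof.} See Appendix \ref{p:torus}.\qd

From dimension four on, the walk is as good as independent uniform sampling up to logarithms, although its mixing time is a power of $N$.

\section{Conclusion}
For every network and every sampling law with independent rounds, the averaging constant and the data radius determine the coefficient of $\sqrt\kappa$ in the optimal running time, up to logarithms. The lower bound is proved for linear-span methods. The matching algorithm uses a coordinating agent, and for a general law its weights come from the convex program \eqref{e:v}, which may be large. It remains to close the logarithmic gap, to treat random links, and to characterize schedules with long memory.

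\appendices
\section{Proof of Theorem \ref{t:main}}\label{p:main}
\subsection{Upper Bound}
Let $o$ attain the minimum in \eqref{e:sigma}. Fix an integer $\tau\ge1$, and let $U$ be the set of samples within distance $\tau$ of $o$. By Markov's inequality, $1-|U|/N\le\sigma^2/\tau^2$.

The agents spend $\tau$ rounds spreading $(x,\theta)$, then $\tau$ rounds evaluating $\phi_n$ for the available $n\in U$, and then $\tau$ rounds returning the results. Agent $o$ combines the results using the optimal weights of \eqref{e:v}, replaced by their conditional expectations given the availability record of $U$ in the middle phase.

Apply \eqref{e:v} to $\phi_n\mathbf 1\{n\in U\}$ and use Jensen's inequality. This shows that the output estimates $\frac1N\sum_{n\in U}\phi_n$ with root-mean-square error at most $\Gamma\|\phi\|_N/\tau$. By Cauchy--Schwarz, the omitted terms have a sum of norm at most $\sigma\|\phi\|_N/\tau$. The choice $\tau=\lceil2^j(\Gamma+\sigma)\rceil$ thus gives Assumption \ref{a:avg}(i) with $t_a=6(\Gamma+\sigma)$.

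The mean time for all samples to appear is at most $\sum_{t\ge0}\min\{1,N(1-1/H)^t\}\le H(2+\ln N)$. So (ii) holds with $t_e=2D+H(2+\ln N)$. Since $H\le3\Gamma\sqrt N$ and $D\le2\sigma\sqrt N$, we have $L=O(\ln N)$. Now \eqref{e:time} implies \eqref{e:mainup}.

\subsection{Lower Bound}
Let $s$ be the maximum of $(d(A,B)+1)\sqrt{|A|/N}$ over nonempty sample sets with $|A|=|B|$. The sets may overlap, so $s\ge1$.

\begin{lemma}[\sc Separated Sets]\label{l:radius}
$\sigma\le4s\log_2N+2s\sqrt{1+\ln N}$.
\end{lemma}
\textbf{Proof.} Let $r_0$ be the least radius of a ball, centered at an agent, that contains at least $N/4$ samples. Let $d_1\ge\dots\ge d_N$ be the distances of the samples from its center. The $i$ farthest samples are at distance at least $d_i-r_0$ from the ball. Passing to subsets of size $\min\{i,\lceil N/4\rceil\}\ge i/4$ gives $d_i\le r_0+2s\sqrt{N/i}$. Hence $\sigma\le r_0+2s\sqrt{1+\ln N}$.

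Put $u=\lceil3s\rceil\le4s$, and suppose that $r_0>u\log_2N$. Repeat the following step until no samples remain. Choose a remaining sample, and count the remaining samples in the balls of radii $0,u,2u,\dots$ around it. For some $i\le\log_2N$, the count at radius $(i+1)u$ is at most twice the count at radius $iu$. Keep the remaining samples of the inner ball as a cluster, and remove those of the outer ball.

The clusters contain at least $N/2$ samples in total and are more than $u$ apart. Each has fewer than $N/4$ samples, because $iu<r_0$. They can therefore be split into two groups with at least $N/8$ samples each. This gives $s\ge u/\sqrt8>s$, a contradiction.\qd

We now apply Theorem \ref{t:low} four times. In each case $R\le18\sqrt N(1+\ln(2N))$. For large $c_0$, inequality \eqref{e:low} then gives
\begin{equation}
\frac{T(\epsilon)}{\ln(1/\epsilon)}=\Omega\Big((\tau+1)\max\Big\{\frac{\sqrt\kappa}R,\frac1{\ln N}\Big\}\Big).
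\end{equation}
\begin{itemize}
\item The witness of Lemma \ref{l:witness} gives $\Gamma\sqrt\kappa$. Its size obeys the bound above because $H\le3\Gamma\sqrt N$.
\item A sample with $p_n=1/H$ is a $\lfloor H/2\rfloor$-hard group witness of size $\sqrt N$. This gives $H/\ln N$.
\item Two samples at distance $D$ give $D/\ln N$.
\item The sets attaining $s$ give $s\sqrt\kappa=\Omega(\sigma\sqrt\kappa/\ln N)$.
\end{itemize}
Together these prove \eqref{e:mainlow}.\qd

\section{Proof of Theorem \ref{t:up}}\label{p:up}
Fix one step and condition on its past. A superscript $+$ marks values after the step. For the analysis, imagine that all of $Y_0,\dots,Y_L$ are computed in turn. This family is independent of $\ell$, and the step uses only $Y_0,\dots,Y_\ell$. Define $\cE(w)=J(w)-J(w^\star)$ and
\begin{align*}
\Delta_j&=J(\theta_j)-J(x)-\langle\nabla J(x),\theta_j-x\rangle\ge0,\\
\eta_j&=\|g_j-\nabla J(\theta_j)\|^2,\qquad m_j=\E\|Y_j-\nabla J(x)\|^2.
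\end{align*}
Note that $\eta_L=m_L=0$. Put $\Sigma=\sum_{j=0}^{L}2^jm_j$.

\subsection{Gradient Noise}
Convexity and smoothness of the losses imply
\[
\frac1N\sum_n\|\nabla Q_n(x)-\nabla Q_n(\theta_j)\|^2\le2\delta\Delta_j.
\]
Using $\|a+b\|^2\le\frac54\|a\|^2+5\|b\|^2$ in \eqref{e:Y}, we get $m_j\le\frac54\eta_{j+1}+10\delta4^{-j}\Delta_{j+1}$ for $j<L$. Therefore
\begin{equation}\label{e:Sigma}
\Sigma\le\frac58\sum_{j=1}^L2^j\eta_j+20\delta\sum_{j=1}^L2^{-j}\Delta_j.
\end{equation}
By telescoping, $\E\widehat g=\E Y_L=\nabla J(x)$. Since $\pi_j\ge2^{-j-1}$,
\begin{align}
\E\|\widehat g-\nabla J(x)\|^2&\le2m_0+\sum_{j=1}^L2^{j+3}(m_j+m_{j-1})\nonumber\\
&\le24\Sigma.\label{e:var}
\end{align}
Let $\Phi=\sum_{j=1}^L4^j\eta_j$. We have $\E\eta_j^+=(1-2^{-j})\eta_j+2^{-j}m_j$, and $\beta_j\ge\frac342^{-j}$ by \eqref{e:par}. Hence
\begin{equation}\label{e:Phi}
\E\Phi^+\le(1-\alpha)\Phi-\frac34\sum_{j=1}^L2^j\eta_j+\Sigma.
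\end{equation}

\subsection{Energy Function}
Put $a=(L+1)\alpha$ and $\tilde z=(1-\alpha)z+\alpha x$, and define
\[
\Psi=\sum_{j=0}^L\cE(\theta_j)+Z,\qquad Z=\frac{(L+1)\nu}2\|z-w^\star\|^2.
\]
Relation \eqref{e:x} says that
\[
\sum_{j=0}^L\beta_j(x-\theta_j)+a(x-w^\star)=a(\tilde z-w^\star).
\]
We also have
\begin{align*}
\cE(x)&=\cE(\theta_j)-\Delta_j+\langle\nabla J(x),x-\theta_j\rangle,\\
\cE(x)&\le\langle\nabla J(x),x-w^\star\rangle-\tfrac\nu2\|x-w^\star\|^2.
\end{align*}
Adding these with weights $\beta_j$ and $a$ gives
\begin{equation}\label{e:one}
\sum_{j=0}^L2^{-j}\cE(x)\le\sum_{j=0}^L\beta_j(\cE(\theta_j)-\Delta_j)+G,
\end{equation}
where $G=a\langle\nabla J(x),\tilde z-w^\star\rangle-\frac{a\nu}2\|x-w^\star\|^2$. Smoothness and the snapshot rule give
\begin{align}
\E\sum_{j=0}^L\cE(\theta_j^+)\le{}&\sum_{j=0}^L\big[(1-2^{-j})\cE(\theta_j)+2^{-j}\cE(x)\big]\nonumber\\
&-\mu\|\nabla J(x)\|^2+\tfrac{\delta\mu^2}2\E\|\widehat g\|^2.\label{e:two}
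\end{align}
Expanding $z^+=\tilde z-(\alpha/\nu)\widehat g$ and using convexity of the squared norm,
\begin{equation}\label{e:three}
\E Z^+\le(1-\alpha)Z-G+\frac{(L+1)\alpha^2}{2\nu}\E\|\widehat g\|^2.
\end{equation}
By \eqref{e:par}, the two coefficients of $\E\|\widehat g\|^2$ sum to at most $\mu$. Combining \eqref{e:one}--\eqref{e:three} with \eqref{e:var}, we obtain
\begin{equation}\label{e:Psi}
\E\Psi^+\le(1-\alpha)\Psi-\frac34\sum_{j=1}^L2^{-j}\Delta_j+24\mu\Sigma.
\end{equation}

\subsection{Linear Convergence}
Add $120\mu$ times \eqref{e:Phi} to \eqref{e:Psi}. The resulting multiple of $\Sigma$ satisfies, by \eqref{e:Sigma},
\[
144\mu\Sigma\le90\mu\sum_{j=1}^L2^j\eta_j+\frac34\sum_{j=1}^L2^{-j}\Delta_j,
\]
so it is cancelled by the negative terms. Thus
\[
\E[\Psi^++120\mu\Phi^+]\le(1-\alpha)(\Psi+120\mu\Phi).
\]
Initially $\Phi=0$ and $\Psi\le\frac12(L+1)(\delta+\nu)\|w^\star\|^2$. This proves \eqref{e:rate}.

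The mean duration of a step is at most $\sum_{j<L}2^{-j}2^jt_a+2^{-L}t_e\le(L+1)t_a$. Run $\lceil\alpha^{-1}\ln(4(\kappa+1)/\epsilon)\rceil$ steps, noting that $\alpha^{-1}=O(t_e/t_a+\sqrt{L\kappa})$. By Markov's inequality, the error target is missed with probability at most $1/4$. Likewise, the total time exceeds four times the bound on its mean with probability at most $1/4$. Broadcasting the result takes $D$ rounds, and \eqref{e:time} follows.\qd

\section{Proof of Theorem \ref{t:low}}\label{p:low}
\subsection{The Losses}
Let $w=(w_j)_{j\ge0}$ range over the Hilbert sum $\bigoplus_{j\ge0}\cX^{\otimes j}$, with $\cX^{\otimes0}=\mathbb R$. Let $P_n$ contract the last factor against $f_n$, so that $P_n(y\otimes g)=\langle f_n,g\rangle y$. Its adjoint is $y\mapsto y\otimes f_n$, and $\|P_n\|\le1$. Put
\[
\chi=\frac{\delta-\nu}9,\quad\zeta=R\sqrt{\frac\nu\chi}=\frac{3R}{\sqrt{\kappa-1}},\quad\xi=\frac{\min\{1,\zeta\}}{R^2}.
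\]
Let $r\in(0,1)$ solve
\begin{equation}\label{e:r}
\frac1r-r=\xi\|\gamma\|_N^2+\frac\nu{\chi\xi}.
\end{equation}
The right side is at most $\min\{1,\zeta\}+\zeta^2/\min\{1,\zeta\}\le2\zeta+\zeta^2$. Hence $1/r\le(1+\zeta)^2$. With $h_n=r\langle f_n,e\rangle+\xi\gamma_n$, define
\begin{equation}\label{e:Q}
Q_n(w)=\frac\nu2\|w\|^2+\frac\chi2\sum_{j\ge0}\|y_{n,j}\|^2-\frac{\chi\xi}rw_0,
\end{equation}
where $y_{n,j}=P_nw_{j+1}-h_nw_j$. By \eqref{e:wit}, $|h_n|\le2$. So the Hessian of $Q_n$ lies between $\nu I$ and $(\nu+9\chi)I=\delta I$. For $j\ge1$,
\begin{equation}\label{e:grad}
[\nabla Q_n(w)]_j=\nu w_j+\chi\,y_{n,j-1}\otimes f_n-\chi h_ny_{n,j}.
\end{equation}
For $j=0$, the middle term is replaced by $-\chi\xi/r$.

At the point $w_j=r^je^{\otimes j}$ we have $y_{n,j}=-\xi\gamma_nw_j$. Averaging \eqref{e:grad} over $n$ and using \eqref{e:wit} and \eqref{e:r}, we find for all $j\ge0$ that
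\[
[\nabla J(w)]_j=\Big(\nu-\frac{\chi\xi}r+\chi\xi\big(r+\xi\|\gamma\|_N^2\big)\Big)w_j=0.
\]
Therefore $w_j^\star=r^je^{\otimes j}$.

\subsection{Reachable Vectors}
Consider case (a). Write $\cX_t=\cX_{t-1,t}$. Let $\cM_0(s,t)=\mathbb R$ and, for $j\ge1$,
\[
\cM_j(s,t)=\sum_{s<t_1<\dots<t_j\le t}\cX_{t_1}\otimes\dots\otimes\cX_{t_j}.
\]
The map $P_n$ sends $\cM_{j+1}(0,t-1)$ into $\cM_j(0,t-1)$. For $n\in S_t$, tensoring with $f_n$ sends $\cM_j(0,t-1)$ into $\cM_{j+1}(0,t)$. By \eqref{e:grad} and induction on $t$, every vector held after round $t$ satisfies $w_j\in\cM_j(0,t)$ for all $j$.

Fix a horizon $T$. For $s\le T$, let $u_j(s)$ be the squared norm of the projection of $e^{\otimes j}$ on $\cM_j(s,T)$. For $t>s$, let $\mathcal N_{s,t}$ be the orthogonal complement of $\cX_{s,t-1}$ in $\cX_{s,t}$. Let $\omega_{s,t}$ be the squared norm of the projection of $e$ on $\mathcal N_{s,t}$; it is $\cF_t$-measurable.

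We have $\cX_t\subseteq\bigoplus_{t'=s+1}^t\mathcal N_{s,t'}$, and $\cM_{j-1}(t,T)$ decreases with $t$. Splitting off the first tensor factor therefore gives
\[
\cM_j(s,T)\subseteq\bigoplus_{t=s+1}^T\mathcal N_{s,t}\otimes\cM_{j-1}(t,T).
\]
The summands are orthogonal, so
\begin{equation}\label{e:rec}
u_j(s)\le\sum_{t=s+1}^T\omega_{s,t}\,u_{j-1}(t).
\end{equation}
Now $\sum_t\omega_{s,t}\le1$, and \eqref{e:hard} says that $\E[\sum_{t\le s+\tau}\omega_{s,t}|\cF_s]\le3/4$. Hence
\[
\E\Big[\sum_{t>s}\omega_{s,t}2^{-(t-s)/(\tau+1)}\,\Big|\,\cF_s\Big]\le\frac12+\frac12\cdot\frac34=\frac78.
\]
Starting from $u_0=1$, induction on $j$ in \eqref{e:rec} yields
\begin{equation}
\E[u_j(s)|\cF_s]\le2^{(T-s)/(\tau+1)}(7/8)^j.
\end{equation}

\subsection{The Error}
Let $j_0=\lceil6T/(\tau+1)\rceil+16$. Since $(7/8)^6<1/2$ and $(7/8)^{16}<1/8$, we have $\E u_j(0)\le1/8$ for $j\ge j_0$. Every output $w$ satisfies
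\[
\|w-w^\star\|^2\ge\sum_{j\ge j_0}r^{2j}(1-u_j(0)).
\]
By Markov's inequality, the right side is at least $\frac12r^{2j_0}\|w^\star\|^2$ with probability at least $3/4$. Success with probability $1/2$ therefore requires $\epsilon\ge\frac12r^{2j_0}$. Then $\ln(1/(2\epsilon))\le4j_0\ln(1+\zeta)$, which implies \eqref{e:low}.

In case (b), call the two sets $A$ and $B$. Take $\cX=\mathbb R$, $e=1$, $f_n=\mathbf 1\{n\in A\}$ and $\gamma_n=R^2f_n$. This is a witness of size $R$. In \eqref{e:Q}, move the terms with odd $j$ from the samples of $A$ to those of $B$ by a bijection. The risk $J$ and the Hessian bounds do not change.

Coordinate $j+1$ can first be made nonzero only by a sample that owns term $j$, evaluated at a vector with $w_j\ne0$. Consecutive terms belong to sets at distance at least $\tau$. So coordinate $j\ge1$ vanishes in all vectors before round $1+(j-1)(\tau+1)$. In particular, all coordinates $j\ge j_0$ vanish after round $T$, and \eqref{e:low} follows as before.\qd

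\section{Proof of Lemma \ref{l:witness}}\label{p:witness}
\subsection{Duality}
Let $\tau_0$ attain the maximum in \eqref{e:gamma}. The objective in \eqref{e:v} is convex in $c$ and linear in $\phi\phi^{\mathsf T}$. We may thus maximize over the compact convex set of positive semidefinite matrices with trace $N$, and exchange minimum and maximum. Write a maximizer as the Gram matrix of vectors $b_1,\dots,b_N$, so that $\|b\|_N=1$. Put
\[
\rho_\tau=\dist\big(\bar b,\spn\{b_n:n\in V_\tau\}\big).
\]
Minimizing over $c$ gives $\E\rho_{\tau_0}^2=v(\tau_0)=\Gamma^2/(\tau_0+1)^2$.

\subsection{Choice of the Window}
We claim that, for some integer $\tau\ge0$,
\begin{equation}\label{e:median}
\PP\Big(\rho_\tau>\frac\Gamma{3(\tau+1)}\Big)>\frac12.
\end{equation}
Suppose not, and let $X=3(\tau_0+1)\rho_{\tau_0}/\Gamma$. For each $m\ge1$, the first $\tau_0$ rounds contain $m$ independent windows of length $\lfloor\tau_0/m\rfloor$. The distance $\rho_{\tau_0}$ is at most the distance obtained from any one of them. Since $\lfloor\tau_0/m\rfloor+1\ge(\tau_0+1)/m$, we get $\PP(X>m)\le2^{-m}$. Then
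\[
9=\E X^2\le\sum_{m\ge0}(2m+1)2^{-m}=6,
\]
which is impossible. This proves \eqref{e:median}. On the event in \eqref{e:median}, some sample is missing from $V_\tau$. Hence $Ne^{-\tau/H}>1/2$, that is, $\tau<H\ln(2N)$.

\subsection{Normalization}
Let $R=6(\tau+1)/\Gamma$, so that $\rho_\tau>2/R$ on that event. Replace by zero every $b_n$ with $\|b_n\|>R$. This moves $\bar b$ by at most $\|b\|_N^2/R=1/R$, and it can only shrink the spans. With the new vectors, $\rho_\tau>1/R$ on the event. In particular, $\|\bar b\|>1/R$.

Put $e=\bar b/\|\bar b\|$. Let $W$ be the symmetric contraction that multiplies $e$ by $1/(R\|\bar b\|)$ and fixes $e^\perp$. Write $RWb_n=\gamma_nf_n$ with $\gamma_n=R\|Wb_n\|$, taking $f_n=0$ when $b_n=0$. Then all three conditions in \eqref{e:wit} hold.

On the event, there is a unit vector $p$ orthogonal to $\{b_n:n\in V_\tau\}$ with $\langle p,\bar b\rangle>1/R$. The vector $p'=W^{-1}p$ is orthogonal to $\cX_{0,\tau}$. It satisfies $\langle p',e\rangle=R\langle p,\bar b\rangle>1$, and its component in $e^\perp$ has norm at most one. Therefore
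\[
\dist^2(e,\cX_{0,\tau})\ge\langle p',e\rangle^2/\|p'\|^2\ge\tfrac12.
\]
This proves \eqref{e:hard} for $s=0$. Assumption \ref{a:iid} extends it to all $s$.\qd

\section{Proof of Lemma \ref{l:explicit}}\label{p:explicit}
\subsection{The Two Bounds}
Take $\phi$ proportional to the indicator of $A$. If $V_\tau$ misses $A$, every linear estimate is zero. So $v(\tau)\ge(1-p_A)^\tau|A|/N$, and the choice $\tau=\lfloor1/(2p_A)\rfloor$ gives the lower bound.

For the upper bound, the terms with $\tau\le1$ in \eqref{e:gamma} are at most $2$. For $\tau\ge2$, use two disjoint windows of length $m=\lfloor\tau/2\rfloor$. Let $l_n$ and $l_n'$ be the numbers of appearances of $n$ in them, divided by $mp_n$. The weights
\begin{equation}\label{e:prod}
c_n=1-(1-l_n)(1-l_n')
\end{equation}
vanish outside $V_\tau$. The vectors $l$ and $l'$ are independent, with mean one and covariance $C/m$. So the mean-square error equals $\phi^{\mathsf T}(C\circ C)\phi/(Nm)^2$. Thus $v(\tau)\le\lambda_{\max}(C\circ C)/(Nm^2)$, and $\tau+1\le4m$ completes the proof.\qd

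Since $c_n=l_n+(1-l_n)l_n'$, an agent can apply these weights as the samples arrive, using only its own counts. No table of gradients is needed.

\subsection{Waiting Times Do Not Determine $\Gamma$}
Draw a random graph on $M$ vertices with edge probability $\rho=M^{-1/5}$. For large $M$, standard concentration bounds give a graph with the following properties:
\begin{itemize}
\item it has $O(M^2\rho)$ edges and $N\asymp M^3\rho^3$ triangles;
\item any two vertices have at most $2M\rho^2$ common neighbors;
\item any $u\ge M\rho^3$ vertices span at most $u^2\rho$ edges.
\end{itemize}
The last property follows from the Chernoff bound $e^{-u^2\rho/6}$ and a union bound over at most $M^u$ sets.

Let the samples be the triangles. Each round picks a uniform vertex and reveals the triangles that contain it. If a set $A$ of triangles covers $u$ vertices, then $p_A=u/M$. Moreover $|A|\le2u^2M\rho^3$: use $|A|\le u^3$ when $u<M\rho^3$, and the last two properties otherwise. So the left side of \eqref{e:explicit} is $O(1)$.

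Now take orthonormal vectors $e_F$ indexed by the cliques $F$ with at most three vertices, including the empty clique. Put $b_n=8^{-1/2}\sum_{F\subseteq n}e_F$, so that $\|b\|_N=1$. Let $U$ be the set of vertices picked in $\tau=\lfloor1/\rho\rfloor$ rounds, and let $p=\sum_{F\subseteq U}(-1)^{|F|}e_F$. Then $\langle p,b_n\rangle=8^{-1/2}\mathbf 1\{n\notin V_\tau\}$. Hence every combination of the observed $b_n$ is at squared distance at least $(1-|V_\tau|/N)^2/(8\|p\|^2)$ from $\bar b$. We have $\E|V_\tau|\le3N\tau/M$ and $\E\|p\|^2=O(\tau+\tau^2\rho+\tau^3\rho^3)=O(\tau)$. By Markov's inequality, $v(\tau)=\Omega(1/\tau)$. Therefore $\Gamma=\Omega(M^{1/10})=\Omega(N^{1/24})$.

\section{Proof of Corollary \ref{c:torus}}\label{p:torus}
We use three standard facts about the walk for fixed $h\ge3$ \cite{LP17}. After $t_0=O(m^2)$ steps, every transition probability is at most $2/N$. The mean cover time is $O(N\ln N)$. The eigenvalues satisfy $1-\lambda_i\asymp\|i\|^2/m^2$ for integer vectors $i\in(-m/2,m/2]^h$. The last fact gives
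\[
\Lambda^2:=\sum_{i\ne0}(1-\lambda_i)^{-2}=O(m^4+N\ln N).
\]

For a stationary segment of $\tau$ steps, let $l_n$ be $N/\tau$ times the number of visits to $n$. The vector $l$ has mean one and a translation-invariant covariance $C'$. The eigenvalue of $C'$ at frequency $0$ is zero. At frequency $i\ne0$ it equals
\[
\frac N{\tau^2}\sum_{s,t=1}^\tau\lambda_i^{|s-t|}\le\frac{2N}{\tau(1-\lambda_i)}.
\]
Every row of $C'\circ C'$ thus has sum $\operatorname{tr}(C'^2)/N\le4N\Lambda^2/\tau^2$. With two independent stationary segments, the weights \eqref{e:prod} have mean-square error at most $4\Lambda^2\|\phi\|_N^2/\tau^2$.

In the actual walk, wait $t_0$ steps before each segment. Given any past, the joint law of the two segments is at most four times the independent stationary law. Taking $\tau=\lceil2^{j+2}\Lambda\rceil$ verifies Assumption \ref{a:avg} with $t_a=O(m^2+\Lambda)$ and $t_e=O(N\ln N)$. Theorem \ref{t:up} gives the upper bound.

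For the lower bound, the $N$ single samples form an $N/2$-hard group witness of size $\sqrt N$. By Theorem \ref{t:low}, this gives the terms $\sqrt{N\kappa}$ and $N/\ln N$. Next, cut the torus into eight equal slabs along one axis. By Kolmogorov's inequality, in $\lfloor m^2/128\rfloor$ steps the walk meets at most three slabs with probability at least $1/2$. The expected fraction of slabs missed is then at least $5/16$. So the slabs form a $\lfloor m^2/128\rfloor$-hard witness of size $\sqrt8$, which gives the term $N^{2/h}\sqrt\kappa$.\qd

\end{document}
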